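# Almost Every Budget Vector Has a Multiplayer Colonel Blotto Game With No Approximate Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplayer Colonel Blotto game has generally been taken to have a mixed Nash equilibrium, and the open problem has been to find one. We show that there may be none, even approximately. For every number of players $k\ge3$ and every budget vector in an open set of full measure, there is a Blotto game with those budgets, finitely many battlefields and common values that has no $\epsilon$-equilibrium once $\epsilon$ is small enough. This holds under every tie-breaking rule that depends only on who is tied. With ties split evenly, three players and five battlefields already give an open set of such games, and a game with budgets $3,2,1$ and four battlefields lacks even approximate coarse correlated equilibria. Our examples use very unequal battlefield values, which force the players to run a multidimensional Euclidean algorithm on their budgets.

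## 1 Introduction

In Borel's *Colonel Blotto game* [4], commanders simultaneously divide their budgets among battlefields, and the value of each battlefield goes to whoever bids the most on it. Boix-Adserà, Edelman and Jayanti [3] extended the game to $k$ players. Jayanti [8] then replaced the list of battlefields by an arbitrary measurable *battleground*. Both papers construct equilibria for classes of games with equal budgets, and the latter closes by asking for efficiently sampleable equilibria when budgets differ.

That question presupposes that equilibria exist, and there were reasons to think so. They exist when bids are integers, since the game is then finite. They exist in the multiplayer *General Lotto* game, where budgets bind only in expectation [9]. With two players and finitely many battlefields, $\epsilon$-equilibria exist for every $\epsilon>0$ and can be computed efficiently [1]. For any number of players, existence is stated in [3, Section 2] as a consequence of a theorem of Dasgupta and Maskin [6].

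We show that existence fails from three players onward. Say that a game has *no approximate equilibrium* if, for some $\epsilon>0$, every mixed strategy profile leaves some player a deviation that gains more than $\epsilon$. Almost every budget vector has a battleground on which this happens.

### 1.1 Informal Description of the Obstruction

Give Alice, Blotto and Carol budgets $3$, $2$ and $1$, and take four battlefields, each far more valuable than the next. Alice secures the first by bidding just over $2$. Blotto secures the second by bidding just over $1$. Carol needs her whole budget to secure the third. Alice and Blotto are each left with *any amount strictly less than* $1$ for the fourth. They are now competing to name the largest number below $1$, and that game has no approximate equilibrium.

This example rests on the coincidence $3-2=2-1$. Our main observation is that the players' incentives can create such a coincidence.

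Take budgets $A,B,C$ near $11,9,5$. Alice again bids just over $B$ on the first battlefield and keeps just under $A-B$. For suitable values, Blotto almost never contests that battlefield, because doing so exposes the second one to Carol. So Alice could lower her bid to just over $C$ at little risk, and move the rest to the second battlefield. To deter this, Blotto must bid $A-C$ there, which leaves him $B+C-A$. Carol outbids that amount on the third battlefield and keeps just under
$$C-(B+C-A)=A-B.$$
Alice and Carol have the same remainder, *whatever the exact budgets are*. A fourth battlefield drains Blotto, and on a fifth Alice and Carol compete to name the largest number below $A-B$.

### 1.2 Our Contributions

1. We show that for every $k\ge3$ and every tie-breaking rule that depends only on who is tied, the budget vectors that admit a finite battleground with no approximate equilibrium contain an open set of full measure (Theorem 5.6).

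2. With ties split evenly, we give a three-player, five-battlefield game with no approximate equilibrium. It keeps this property under all small changes of the budgets and values, and when an arbitrary measurable region of small value is added (Theorem 5.5).

3. With ties split evenly, we show that the game with budgets $3,2,1$ on four suitable battlefields has no approximate coarse correlated equilibrium (Theorem 4.3).

Hence the problem posed in [8] has no solution covering all games, and the two-player approximation scheme of [1] has no three-player counterpart, at any running time. These conclusions are qualitative. Our battlefield values grow doubly exponentially, and the gain we guarantee is a fixed fraction of the *smallest* of them.

### 1.3 Organization of the Paper

Section 2 reviews earlier work and Section 3 sets up the game. Section 4 calculates the effect of one valuable battlefield. Section 5 proves the main results, and Section 6 lists open problems.

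## 2 Prior work

Gross and Wagner [7] solved the two-player game on two battlefields, and Roberson [12] studied it on many equally valued battlefields. Roberson awards ties to the richer player, who would otherwise want to bid arbitrarily little above his opponent's budget. That familiar difficulty concerns only exact equilibria. Bichler and Ghosh [1] pointed out that the hypotheses of the existence theorems cited in this literature can fail. They proved directly that the two-player game with evenly split ties has $\epsilon$-equilibria for every $\epsilon>0$.

For more players, Myerson [10] solved the symmetric Lotto game, and Liu et al. [9] proved existence for Lotto with arbitrary budgets. The equilibria in [3, 8] couple Myerson's distributions so that the budget always holds. For integer bids, Bichler and Ghosh [2] showed that finding an approximate equilibrium at inverse-polynomial accuracy is PPAD-complete with three players, common values and unequal budgets.

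The closest negative result is Sion and Wolfe's game without a value [15]. It is a two-battlefield Blotto game in which one player has a head start on one battlefield. Our games have no head starts. Simon and Zame [14] restore existence in discontinuous games by choosing the resolution of ties as part of the solution, as a function of all the players' actions. In this paper the rule is fixed in advance.

We use three classical ideas: the largest-number game, which goes back at least to Wald [16]; the sum of the players' regrets, as in Nikaidô and Isoda [11]; and Brun's multidimensional Euclidean algorithm [5]. The volume estimate for Brun's algorithm in Section 5.3 is of a standard kind [13], and we prove it in full.

## 3 The Measure Space Blotto Game with Open Purses

We use the model of [8] with real bids. The proofs need one extra feature: a player may be allowed to approach her budget without reaching it.

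**Definition 3.1.** A *game* with $k\ge3$ players consists of the following.

- A battleground $\Omega$ with mutually absolutely continuous finite measures $\beta$ (budget) and $\upsilon$ (value). We write $\Upsilon=\upsilon(\Omega)$.
- For each Player $i$, a *purse* $I_i$. It is either *closed*, $I_i=[0,b_i]$ with $b_i\ge0$, or *open*, $I_i=[0,b_i)$ with $b_i>0$. We call $b_i$ the budget.
- A *tie rule*, which assigns a probability vector $(\tau_i(S))_{i\in S}$ to each nonempty set $S$ of players.

Player $i$ chooses a bounded measurable $\phi_i:\Omega\to\mathbb R_+$ whose *spending* $\int\phi_i\,d\beta$ lies in $I_i$. Each point is shared among its set $S$ of highest bidders according to $\tau(S)$. The utility $U_i$ is the $\upsilon$-integral of Player $i$'s share, so utilities sum to $\Upsilon$. A *Blotto game* is a game in which every purse is closed. △

A *battlefield* is a measurable point of $\beta$-mass one. We write $\theta$ for the smallest positive share that $\tau$ awards in a tie between two players. Thus $\theta=1/2$ for even splitting and $\theta=1$ for a priority order.

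**Definition 3.2.** A *profile* $\Phi$ consists of $k$ independent, jointly measurable random bid functions that respect the purses. In a *correlated profile* they need not be independent. Put
$$R_i(\Phi)=\sup_{\psi}\mathbb E\,U_i(\psi,\Phi_{-i}),\qquad \operatorname{gap}(\Phi)=\sum_{i=1}^kR_i(\Phi)-\Upsilon,$$
where $\psi$ ranges over Player $i$'s pure strategies. For a game $G$, let $\Gamma(G)$ be the infimum of the gap over profiles, and $\Gamma^c(G)\le\Gamma(G)$ its infimum over correlated profiles. △

The gap is the sum of the *regrets* $R_i(\Phi)-\mathbb E\,U_i(\Phi)$. A profile is an *$\epsilon$-equilibrium* if every regret is at most $\epsilon$. A correlated profile with this property is an *$\epsilon$-coarse correlated equilibrium*. So there is no $\epsilon$-equilibrium for $\epsilon<\Gamma(G)/k$, and no $\epsilon$-coarse correlated equilibrium for $\epsilon<\Gamma^c(G)/k$.

**Definition 3.3.** The set of bids with which Player $i$ is sure to defeat Player $j$ is
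$$T_{ij}=\begin{cases}(b_j,\infty)&\text{if $I_j$ is closed and }\tau_j(\{i,j\})>0,\\ [b_j,\infty)&\text{otherwise.}\end{cases}$$
For a purse $I$ and a half-line $T$, let
$$I\ominus T=\{y\ge0: x+y\in I\text{ for some }x\in T\}.$$
If this set is nonempty, it is a purse with budget $\sup I-\inf T$. It is closed exactly when both $I$ and $T$ are closed. △

**Lemma 3.4.** *Fix a correlated profile, a battlefield of value $V$, and players $i\ne j$ with $b_j>0$. Let $X_\ell$ be Player $\ell$'s bid on the battlefield. Then*

*(a) $R_j\ge V\cdot\mathbb P(X_\ell<b_j\text{ for all }\ell\ne j)$;*

*(b) $R_j\ge\theta V\cdot\mathbb P(X_i\notin T_{ij},\text{ and }X_\ell<b_j\text{ for all }\ell\ne i,j)$.*

*Proof.* If $I_j$ is closed, let Player $j$ bid $b_j$. She wins outright on the event in (a). On the event in (b), she either wins outright or ties with Player $i$ alone. In the latter case $b_j\notin T_{ij}$, so her share is at least $\theta$.

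If $I_j$ is open, the two events coincide. Let her bid increase to $b_j$ and apply monotone convergence. $\square$

As a warm-up, we treat the largest-number game.

**Lemma 3.5.** *Suppose that $\Omega$ contains a battlefield of value $1$, that two purses equal $[0,h)$, and that every purse is contained in $[0,h)$. Then $\Gamma^c(G)\ge2-\Upsilon$.*

*Proof.* By Lemma 3.4(a), both of those players have $R_j\ge1$. The other players have $R_j\ge0$. $\square$

## 4 Calculating the Effect of One Valuable Battlefield

We obtain lower bounds on the gap by removing battlefields and shrinking purses. The next lemma gives the cost of doing so.

**Lemma 4.1.** *Let $G'$ be a game on a battleground $\Omega$ of value $\Upsilon$, with purses $I'_i$. Let $G$ be a game with the same players and tie rule, whose battleground is $\Omega$ together with new battlefields of total value $\Lambda$. Fix a profile $\Phi$ of $G$, and suppose that:*

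*(i) every pure strategy of Player $i$ in $G'$ extends to one in $G$ whose expected earnings on the new battlefields, against $\Phi_{-i}$, are at least $c_i$;*

*(ii) with probability at least $1-\pi$, every Player $i$ spends an amount in $I_i'$ on $\Omega$.*

*Then*
$$\Gamma(G')\le\operatorname{gap}(\Phi)+\Big(\Lambda-\sum_ic_i\Big)+k\pi\Upsilon .$$
*For a correlated profile $\Phi$, the same bound holds for $\Gamma^c(G')$.*

*Proof.* Let $\Phi'_i$ be the restriction of $\Phi_i$ to $\Omega$ when its spending lies in $I'_i$, and zero otherwise. This preserves independence. By (ii), $\Phi'$ differs from the restriction of $\Phi$ with probability at most $\pi$. So any pure strategy earns at most $\pi\Upsilon$ more against $\Phi'_{-i}$ than it earns on $\Omega$ against $\Phi_{-i}$. Together with (i), this gives
$$R_i(\Phi')\le R_i(\Phi)-c_i+\pi\Upsilon .$$
Sum over $i$ and subtract $\Upsilon$. $\square$

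A single valuable battlefield subtracts one budget from another.

**Lemma 4.2.** *Let $G$ be a game whose battleground consists of $\Omega$, of value $\Upsilon\ge1$, and one battlefield of value $V$. Suppose that $I_i\ominus T_{ij}$ is nonempty and that $I_\ell\subseteq[0,b_j)$ for all $\ell\ne i,j$. Let $G'$ be the game on $\Omega$ in which $I_i$ is replaced by $I_i\ominus T_{ij}$. Then*
$$\Gamma(G)\ge\min\Big\{1,\ \Gamma(G')-\frac{2k\Upsilon^2}{\theta V}\Big\},$$
*and the same holds for $\Gamma^c$.*

We describe the passage from $G$ to $G'$ by saying that *Player $i$ pays off Player $j$*.

*Proof.* Let $\operatorname{gap}(\Phi)\le1$. A bid in $T_{ij}$ wins the whole new battlefield for Player $i$. So condition (i) of Lemma 4.1 holds with $c_i=V$ and all other $c_\ell=0$.

In particular $R_i\ge V$, and hence $R_j\le\Upsilon+1\le2\Upsilon$. By Lemma 3.4(b), Player $i$ bids outside $T_{ij}$ on the new battlefield with probability at most $\pi=2\Upsilon/(\theta V)$. Whenever she bids inside it, her spending on $\Omega$ lies in $I_i\ominus T_{ij}$. This is condition (ii), and Lemma 4.1 gives the bound. Independence was not used. $\square$

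**Theorem 4.3.** *Consider the Blotto game with budgets $3,2,1$, battlefield values $10^{14},10^6,10^2,1$, and evenly split ties. In every correlated profile, some player has regret at least $1/6$.*

*Proof.* We apply Lemma 4.2 three times. Here $2k/\theta=12$.

| Battlefield removed | Step | Purses afterwards | Loss $12\Upsilon^2/V$ |
|---|---|---|---|
| $10^{14}$ | 1 pays off 2 | $[0,1),\ [0,2],\ [0,1]$ | $<1/8$ |
| $10^6$ | 2 pays off 3 | $[0,1),\ [0,1),\ [0,1]$ | $<1/8$ |
| $10^2$ | 3 pays off 1 | $[0,1),\ [0,1),\ \{0\}$ | $<1/8$ |

The last game has $\Gamma^c\ge1$ by Lemma 3.5. So the original game has $\Gamma^c>1/2$. $\square$

The theorem applies to the empirical distribution of any finite sequence of plays. However this game is played repeatedly, some player's average regret against fixed allocations is at least $1/6$.

## 5 Nonexistence for Almost Every Budget Vector

### 5.1 An Approach and a Hurdle

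It is natural to iterate Lemma 4.2 until the two largest purses are open and equal. However, subtraction preserves linear independence over $\mathbb Q$. For almost every budget vector, two budgets therefore never become equal.

We overcome this hurdle with a pair of battlefields that acts on three budgets by the *singular* map
$$(A,B,C)\longmapsto(A-B,\ B+C-A,\ C).$$
The third output is always the sum of the first two. This step, unlike Lemma 4.2, uses the independence of the players' strategies.

**Lemma 5.1.** *Let $G$ be a game whose battleground consists of $\Omega$, of value $\Upsilon\ge1$, and two battlefields of values $V$ and $W$. Suppose that, for some $s\ge8/\theta$,*
$$V\ge sW\qquad\text{and}\qquad W^2\ge sV\Upsilon .$$
*Suppose that Players $1,2,3$ have budgets $A,B,C$ with*
$$B<2C<A<B+C,$$
*that every other purse is contained in $[0,C)$, and that $I_1\ominus T_{13}$ is open. Let $G'$ be the game on $\Omega$ with*
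$$I_1'=I_1\ominus T_{12},\qquad I_2'=I_2\ominus[A-C,\infty),$$
*and all other purses unchanged. Then*
$$\Gamma(G)\ge\min\Big\{1,\ \Gamma(G')-\frac{9k\Upsilon}{\theta s}\Big\}.$$

*Proof.* The hypotheses give $A>B>A-C>C$ and $W\ge s^2\Upsilon\ge64\Upsilon$. Let $\Phi$ be a profile with $\operatorname{gap}(\Phi)\le1$, so that $\sum_iR_i\le V+W+2\Upsilon$. We name the two battlefields by their values, and write $X_i$ and $Y_i$ for Player $i$'s bids on $V$ and $W$. Put
$$p=\mathbb P(X_1\notin T_{12}),\qquad\alpha=\mathbb P(X_1\notin T_{13}),\qquad\kappa=\mathbb P(X_2\ge C),\qquad\rho=\mathbb P(Y_2<A-C).$$
Since $T_{12}\subseteq T_{13}$, we have $\alpha\le p$.

1. *Players 1 and 2 can secure almost all of the new value.* A bid in $T_{12}$ wins $V$ for Player 1. A bid of at least $A-C$ by Player 2 on $W$ exceeds every bid of Players $3,\dots,k$. It also exceeds $Y_1$ whenever $X_1\in T_{13}$, because then $Y_1\in I_1\ominus T_{13}=[0,A-C)$. So condition (i) of Lemma 4.1 holds with $c_1=V$, $c_2=W(1-\alpha)$, and all other $c_i=0$. Since $R_i\ge c_i$ for every $i$,
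$$R_1\le V+2\Upsilon+W\alpha,\qquad R_2\le W+2\Upsilon,\qquad R_3\le2\Upsilon+W\alpha.\tag{1}$$

2. *Player 1 usually defeats Player 2 on $V$.* Lemma 3.4(b) gives $\theta Vp\le R_2\le2W$. Hence
$$\alpha\le p\le\frac2{\theta s}\le\frac14 .$$

3. *Player 2 exposes $W$ when he contests $V$.* If $X_2\ge C$, then $Y_2\le B-C<C$. If $X_1\in T_{12}$, then $Y_1\le A-B<C$. These events are independent. Applying Lemma 3.4(a) to Player 3 on $W$, and using (1), we get
$$W\kappa(1-p)\le2\Upsilon+W\alpha.\tag{2}$$
In particular, $\kappa\le\frac43\left(\frac1{32}+\frac14\right)<\frac12$.

4. *Player 1 almost never leaves $V$ open to Player 3.* Apply Lemma 3.4(b) to Player 3 on $V$, with $i=1$. By independence and (1),
$$\theta V\alpha(1-\kappa)\le2\Upsilon+W\alpha .$$
Since $V\ge sW$ and $\kappa<1/2$, it follows that $(\theta s/2-1)W\alpha\le2\Upsilon$. As $\theta s\ge8$,
$$W\alpha\le\frac{6\Upsilon}{\theta s}\le\Upsilon.\tag{3}$$
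Substituting this into (2) gives $\kappa\le4\Upsilon/W$.

5. *Player 2 usually bids at least $A-C$ on $W$.* Let Player 1 deviate to $C+\eta$ on $V$ and $A-C-2\eta$ on $W$. For small $\eta>0$ this is affordable, and both bids exceed $C$. Letting $\eta\downarrow0$ shows that $R_1\ge V(1-\kappa)+W\rho$. By (1) and Step 4,
$$\rho\le\frac{V\kappa+3\Upsilon}{W}\le\frac{4V\Upsilon}{W^2}+\frac{3\Upsilon}W\le\frac4s+\frac3{s^2}\le\frac5s .$$

When $X_1\in T_{12}$ and $Y_2\ge A-C$, every player's spending on $\Omega$ lies in her new purse. So condition (ii) of Lemma 4.1 holds with $\pi=p+\rho\le7/(\theta s)$. By (3) and $k\ge3$,
$$\Gamma(G')\le\operatorname{gap}(\Phi)+W\alpha+k\pi\Upsilon\le\operatorname{gap}(\Phi)+\frac{9k\Upsilon}{\theta s}.\qquad\square$$

### 5.2 An Open Set of Games

We now choose battlefield values that make the losses in Lemmas 4.2 and 5.1 small. They do not depend on the budgets.

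**Definition 5.2.** Fix $k$, the tie rule, and a battleground $\Omega_0$, possibly empty, of value at most $1/4$. Given positive numbers $v_1=1,v_2,v_3,\dots$, let $\Omega_n$ consist of $\Omega_0$ and battlefields of values $v_1,\dots,v_n$. Let $\Upsilon_n$ be its value, and put $s=48k\Upsilon_3/\theta$. The values are *steep* if
$$v_5\ge sv_4,\qquad v_4^2\ge sv_5\Upsilon_3,\qquad v_n\ge\frac{2^{n+4}k}{\theta}\,\Upsilon_{n-1}^2\quad\text{for }n\ge2,\ n\ne4,5.$$
△

Steep sequences exist: choose the values in order, with $v_4=s^2\Upsilon_3$ and $v_5=s^3\Upsilon_3$. For steep values, removing $v_n$ by Lemma 4.2 loses at most $2^{-n-3}$, and removing $v_5,v_4$ by Lemma 5.1 loses $3/16$. All these losses together are at most
$$\frac3{16}+\sum_{n\ge2}2^{-n-3}=\frac14.\tag{4}$$

**Definition 5.3.** A list of purses is a *trap* if, after relabeling the players, the following hold.

- The budgets $A,B,C$ of Players $1,2,3$ satisfy
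$$B<2C<A\qquad\text{and}\qquad C/3<A-B<C/2.\tag{5}$$
- Every other budget is less than $A-B$.
- Either $I_1$ and $I_3$ are open, or $I_1,I_2,I_3$ are closed and ties are split evenly. △

**Lemma 5.4.** *Let the values be steep. Suppose that a list of purses becomes a trap after $N\ge0$ steps, in each of which one player pays off another under the hypotheses of Lemma 4.2. Then the game on $\Omega_{N+5}$ with those purses has $\Gamma\ge1/2$.*

*Proof.* Use the $N$ steps to remove $v_{N+5},\dots,v_6$, leaving a trap on $\Omega_5$. Put $h=A-B$ and $r=C-h$. By (5), we have $h<r<2h$ and $A<B+C$.

1. *Remove $v_5$ and $v_4$.* In both cases of Definition 5.3, the purses $I_1\ominus T_{13}$ and $I_1\ominus T_{12}$ are open. So Lemma 5.1 applies. It leaves Player 1 with $[0,h)$. It leaves Player 2 with budget $B-(A-C)=r$, and his purse is closed if it was closed before.

2. *Remove $v_3$.* Player 3 pays off Player 2, which is allowed because $h<r<C$. Her budget becomes $C-r=h$. Her purse is now open: either it was open already, or Player 2's purse is closed and ties are split evenly.

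3. *Remove $v_2$.* Every purse except Player 2's is contained in $[0,h)$, and $r>h$. So Player 2 pays off Player 1, and his budget becomes $r-h<h$.

Players 1 and 3 now have the purse $[0,h)$, which contains all the others. By Lemma 3.5, the remaining game on $\Omega_1$ has $\Gamma\ge3/4$. Subtracting (4) proves the lemma. $\square$

**Theorem 5.5.** *Consider a three-player Blotto game with evenly split ties and budgets satisfying (5), such as $11,9,5$. Let the battleground consist of five battlefields of values*
$$1,\quad10^3,\quad10^9,\quad10^{33},\quad10^{45}$$
*and any further region, possibly empty, of value at most $1/4$. In every profile, some player has regret at least $1/6$.*

*Moreover, the three-player, five-battlefield Blotto games with evenly split ties and no approximate equilibrium contain a nonempty open set of budgets and values.*

*Proof.* Here $k/\theta=6$. The thresholds in Definition 5.2 for $v_2$ and $v_3$ are at most $600$ and $7.8\cdot10^8$. Also $s<2.9\cdot10^{11}$ and $s\Upsilon_3<3\cdot10^{20}$, whereas $v_5/v_4=10^{12}$ and $v_4^2/v_5=10^{21}$. So these five values begin a steep sequence, and Lemma 5.4 with $N=0$ gives $\Gamma\ge1/2$.

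The five values satisfy their steepness inequalities strictly, and the inequalities in (5) are strict. Rescaling all values only rescales the gap. This proves the second statement. $\square$

### 5.3 Reaching a Trap Almost Surely

**Theorem 5.6.** *Fix $k\ge3$, a tie rule, a battleground $\Omega_0$ of value at most $1/4$ (possibly empty), and steep values. For $b\in(0,\infty)^k$, let $G_n(b)$ be the Blotto game on $\Omega_n$ with budgets $b$.*

*(a) There is an open set $\mathcal O\subseteq(0,\infty)^k$ with Lebesgue-null complement such that, for every $b\in\mathcal O$, some $G_n(b)$ has no $\epsilon$-equilibrium for any $\epsilon<1/(2k)$.*

*(b) For almost every $b$, this holds for infinitely many $n$.*

*Proof.* By relabeling the players, it suffices to treat budgets in the cone
$$\Delta=\{x\in\mathbb R^k:x_1>x_2>\dots>x_k>0\}.$$
In a *round*, the richest player pays off the second richest repeatedly, until she is no longer the richest. This is Brun's algorithm. While the budgets remain distinct and positive, every step meets the hypotheses of Lemma 4.2. We record a round as the letter $(m,\ell)$, where $m\ge1$ is the number of steps and $\ell\in\{2,\dots,k\}$ is the payer's new rank. By Lemma 5.4, our task is to show that the rounds lead to traps.

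1. *Every word occurs on an open cone.* A round with letter $(m,\ell)$ ends at the sorted budget vector $y\in\Delta$ exactly when it starts at
$$M_{m,\ell}\,y=(my_1+y_\ell,\ y_1,\dots,y_{\ell-1},\ y_{\ell+1},\dots,y_k).$$
The linear map $M_{m,\ell}$ has determinant $\pm1$ and sends $\Delta$ into $\Delta$. For a word $u$, let $M_u$ be the product of the matrices of its letters, in order. The budget vectors whose first rounds spell $u$ form the nonempty open cone $M_u\Delta$.

2. *No history makes a given word too unlikely.* Draw $b$ uniformly from $\{b\in\Delta:b_1<1\}$. Almost surely its coordinates are linearly independent over $\mathbb Q$, so the rounds continue forever with distinct positive budgets. We claim that for all words $u,u'$,
$$\mathbb P(\text{the next rounds spell }u'\mid\text{the first rounds spell }u)\ \ge\ k^{-k}\,\mathbb P(\text{the first rounds spell }u').\tag{6}$$

    Let $w$ be the first row of $M_u$. Its entries are nonnegative, and $w_1$ is the largest. Indeed, this holds for the empty word. Appending $(m,\ell)$ replaces $w_1$ by $mw_1+w_2$, and makes the other entries a rearrangement of $w_1,w_3,\dots,w_k$. Consequently,
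$$w_1y_1\le w\cdot y\le kw_1y_1\qquad\text{for all }y\in\Delta .$$
    Given $u$, the current sorted vector $y=M_u^{-1}b$ is uniform on $\{y\in\Delta:w\cdot y<1\}$. So the left side of (6) is at least
$$\frac{\operatorname{vol}\{y\in M_{u'}\Delta:\ y_1<1/(kw_1)\}}{\operatorname{vol}\{y\in\Delta:\ y_1<1/w_1\}} .$$
    By scaling, this equals the right side of (6).

3. *A suitable word opens the right purses.* The *state* after a word consists of the ranking of the players and the set of open purses. The word determines the state, and there are finitely many states.

    A round moves the first player to rank $\ell$. For $2\le\ell\le k$, these moves generate the symmetric group. Since that group is finite, every ranking can be reached from every other by a sequence of rounds. An open purse always stays open.

    Suppose that two purses are closed. Name their owners $i,j$ so that $\tau_j(\{i,j\})>0$. Choose rounds that bring $i$ to rank one and $j$ to rank two, and then play one more round. If both purses were still closed before that round, then $T_{ij}$ is open and Player $i$'s purse opens. Either way, the number of closed purses has decreased. Repeat until at most one purse is closed, and then bring its owner, if any, to rank two. Thus from every state, some word leads to a state in which the first and third purses are open.

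4. *A fixed word forces the inequalities of a trap.* Suppose that the next five rounds spell
$$(1,3),\ (1,2),\ (1,3),\ (1,3),\ (1,3)$$
and end at $y\in\Delta$. By Step 1, the three largest budgets before these rounds were
$$A=4y_1+2y_2+3y_3,\qquad B=3y_1+2y_2+2y_3,\qquad C=2y_1+y_2+y_3,$$
and the others were $y_4,\dots,y_k$. Then $B<2C<A$. With $h=A-B=y_1+y_3$, we also have
$$C-2h=y_2-y_3>0,\qquad 3h-C=y_1-y_2+2y_3>0.$$
So (5) holds, and the other budgets are less than $h$.

5. *Traps occur infinitely often.* For each state, fix a word from Step 3 and append the word from Step 4. If the rounds follow this combined word from that state, the purses form a trap just before its last five letters.

    Let $L$ bound the lengths of these finitely many words, and divide the rounds into blocks of length $L$. Call a block *successful* if it begins with the word assigned to its initial state. By (6), there is a constant $c>0$ such that each block succeeds with conditional probability at least $c$, given all earlier blocks. So almost surely infinitely many blocks succeed.

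Different successes give traps after different numbers of steps. The rounds are unchanged by scaling $b$, so Lemma 5.4 proves (b).

For (a), take the union of the cones $M_u\Delta$ over all words $u$ that contain a successful block. This set is open by Step 1 and has full measure in $\Delta$ by Step 5. Lemma 5.4 applies at each of its points. $\square$

The theorem also covers the convention that ties go to the player with the larger initial budget. For each ordering of the budgets, that convention is a fixed priority rule.

## 6 Remarks & Open Problems

We have shown that the multiplayer Blotto game can lack approximate equilibria, and that neither generic budgets nor another tie rule of the kind in Definition 3.1 repairs this. Since the set in Theorem 5.6 is dense, the failure occurs at budgets arbitrarily close to equal. An existence theorem that covers an open set of budget vectors must therefore restrict the battleground.

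The obstruction depends on a deviator's ability to spend nearly all of her budget. On $n$ battlefields, restrict bids to multiples of $\eta$ and take an equilibrium of the resulting finite game. No real-valued deviation that leaves $n\eta$ unspent is profitable, since it can be rounded up to the grid without lowering its payoff. Our results show that this allowance cannot be dropped in general.

Several questions remain. Does every game with exactly equal budgets have $\epsilon$-equilibria, possibly asymmetric, for all $\epsilon>0$? Does every game with equally valued battlefields? How large can the gap be as a fraction of the total value? Finally, Lemma 5.1 uses independence, and we do not know whether approximate correlated equilibria can fail to exist on an open set of games.
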